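# A Short Proof of the Intermediate Efficiency Theorem for the Chi-squared and Log-likelihood Ratio Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformity is tested from $n$ observations grouped into $N\to\infty$ equal cells. Mirakhmedov (2016a) gave the asymptotic intermediate efficiency of the chi-squared test with respect to the log-likelihood ratio test for three families of alternatives. We prove this theorem without quoting any limit theorem for multinomial statistics or any general theorem on efficiency. The main observation is that a Poisson law remains log-concave after a small tilt by the log-likelihood ratio kernel. Conditioning on the sample size then changes the moment generating function by a bounded factor only. This gives one tail estimate that serves both tests, for every behaviour of $n/N$.

**Keywords.** Intermediate efficiency, chi-squared statistic, log-likelihood ratio statistic, log-concavity, moderate deviations.

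**MSC:** 60F10, 62G10, 62G20

## 1. Introduction

Let $\eta_1,\dots,\eta_N$ be the numbers of observations, out of $n$ independent ones, that fall into $N$ equal subintervals of $[0,1]$. Put $\lambda=\lambda_n=n/N$. The two standard tests of the hypothesis $H_0$ of uniformity reject for large values of

$$\chi_N^2=\frac1\lambda\sum_{i=1}^N(\eta_i-\lambda)^2\qquad\text{and}\qquad \Lambda_N=2\sum_{i=1}^N\eta_i\log\frac{\eta_i}{\lambda},$$

Pearson's statistic and the log-likelihood ratio (LR) statistic. We let $N=N(n)\to\infty$ and consider the alternatives

$$H_{1n}:\ f_n=1+\delta\, l_n,\qquad \int_0^1 l_n=0,\quad \|l_n\|_2=1,\quad \sup_n\|l_n\|_\infty<\infty. \tag{1.1}$$

Pitman efficiency, where $n\lambda\delta^4$ is of order one, was studied by Holst (1972). Quine and Robinson (1985) compared the two tests in both the Pitman and the Bahadur sense. Between these settings lie the alternatives with

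$$\delta=\delta(n)\to0,\qquad n\lambda\delta^4\to\infty, \tag{1.2}$$

to which the asymptotic intermediate efficiency (AIE) of Kallenberg (1983) and Inglot (1999) applies. Our subject is Theorem 2.1 of Mirakhmedov (2016a), the main result of that paper, which evaluates this efficiency.

The original proof uses a central limit theorem of Mirakhmedov (2007) and a variant of Inglot's efficiency theorem. It also uses five large deviation results with different ranges, taken from Kallenberg (1985), Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2016b). Mirakhmedov (2022a) compares the sample sizes directly, as we shall, but again imports the limit theorems, partly from the Fourier and cumulant analysis of Mirakhmedov (2022b). Related tail estimates were obtained by Huang and Meyn (2013) and Gupta and Price (2022) through Poissonization and contour integration, and by Yu and Miao (2025) through martingales. General conditioned sums are treated by Gamboa, Klein and Prieur (2007).

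Here Lemma 3.2 replaces all five large deviation results, and a weak law of large numbers replaces the multinomial central limit theorem. No Fourier inversion, contour integral or higher cumulant appears.

Several ingredients are borrowed:

- Conditioning Poisson variables on their sum and exponential tilting are classical.
- Deriving local estimates from log-concavity and a central limit theorem goes back to Bender (1973).
- Flattening the tail of the quadratic kernel is the idea behind the Huber statistic of Gupta and Price (2022).
- Splitting the cells into two halves is a device of Le Cam; see Holst (1979).
- Overloading one cell is the argument of Quine and Robinson (1985) and Mirakhmedov (2016a).

The simplification comes from placing both statistics in one family of kernels whose tilted laws are log-concave.

Section 2 states the results and Section 3 proves them. The Appendix contains the textbook facts that we use and the definition of AIE. The letters $c,C$ denote positive constants that may change from line to line. We write $a\ll b$ for $a=o(b)$, $a\sim b$ for $a/b\to1$, and $a\asymp b$ for $c\le a/b\le C$. The subscripts $0$ and $1$ on $P$ and $E$ refer to $H_0$ and $H_{1n}$.

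## 2. The results

We always assume (1.1) and (1.2). The three families of alternatives are

- $\Im_o$, where $\delta=o\big((n\max(1,\lambda^2))^{-1/6}\big)$;
- $\Im_\gamma$, where $\delta=(n\lambda^2)^{-\gamma}$ and $1/8<\gamma\le1/6$;
- $\overline\Im_{1/8}$, where $\delta\ge(n\lambda^2)^{-1/8}$.

Let $\xi$ have the law $Poi(\lambda)$. For a kernel $h$, let $g$ be $h$ minus its projection in $L^2(Poi(\lambda))$ onto the affine functions, and put

$$\rho=\operatorname{corr}\big(g(\xi),\ \xi^2-(2\lambda+1)\xi\big).$$

For $h(z)=z\log z$ we denote this number by $\rho(\Lambda_N,\lambda)$.

Call levels $\alpha_n\to0$ *admissible* if the power of the chi-squared test at these levels stays away from $0$ and $1$. Let $n^*$ be the sample size from which on the LR test, at level $\alpha_n$ and against the same $f_n$, has at least that power. Then $AIE(\chi_N^2,\Lambda_N)$ is the asymptotic value of $n^*/n$; see Definition A1.

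This definition involves the LR test with $m\ne n$ observations and some number $M=M_n(m)$ of cells. Two conventions are therefore needed. Both are implicit in the original, and the theorem is false if either is simply omitted (Remarks 2.1 and 2.2). Let $\Pi_M$ denote averaging over each of $M$ equal cells.

**(C1)** *Grouping preserves the size of the alternative:* $\|\Pi_Ml_n\|_2\to1$ whenever $N=O(M)$.

**(C2)** *The number of cells changes regularly:* there is $q\in(0,2)$ such that, along any subsequence on which $v=m/n$ is bounded away from zero,

$$(1-o(1))\min(1,v^q)\le M/N\le(1+o(1))\max(1,v^q).$$

If moreover $v\asymp1$ and $\lambda_n\asymp1$ on the subsequence, then $M/N\sim v$.

These conventions are in force in both theorems.

**Theorem 2.1** (Mirakhmedov, 2016a).

a) In the family $\Im_o$, for arbitrary $\lambda_n$,
$$AIE(\chi_N^2,\Lambda_N)=\rho^{-2}(\Lambda_N,\lambda_n)(1+o(1)).$$

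b) In the family $\Im_\gamma$, if
$$n^{(1-6\gamma)/(1-4\gamma)}\ll N\ll n^{3(1-4\gamma)/(4(1-2\gamma))}, \tag{2.1}$$
then $AIE(\chi_N^2,\Lambda_N)=1$.

c) In the family $\overline\Im_{1/8}$, if $\lambda_n\to\infty$ and $\delta=o(\lambda_n^{-1/2})$, then $AIE(\chi_N^2,\Lambda_N)=0$.

We prove a more general statement that has only two cases. Put

$$x=\frac{n\delta^2}{\sqrt{2N}},\qquad u=\lambda\delta^2,\qquad w=\sqrt{n\lambda}\,\delta^3 .$$

By (1.2), $x\to\infty$.

**Theorem 2.2.** Let $u\to0$. Admissible levels exist, and for every choice of them:

(i) if $w\to0$, then $n^*/n\sim\rho^{-2}(\Lambda_N,\lambda_n)$;

(ii) if $w/\log(1/u)\to\infty$, then $n^*/n\to0$.

A condition close to that in (ii) appears in Proposition 3.1(B) of Mirakhmedov (2022a).

**Remark 2.1.** Condition (C1) holds, for example, if $l_n$ is fixed or ranges over a compact subset of $L^2$. Mirakhmedov (2016a) uses it in his formula (3.3), which is applied at all the sample sizes being compared. Without it one could take $l_n(z)=\sqrt2\sin2\pi Nz$. All cell probabilities would then equal $1/N$, and no levels would be admissible.

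**Remark 2.2.** Condition (C2) holds in each of the following cases.

- The competing test keeps the mean cell count, $M=\lceil m/\lambda_n\rceil$. Here $N(n)\to\infty$ is completely arbitrary.
- $M=N(m)$, and $N(n)$ and $\lambda_n$ are asymptotically equivalent to non-decreasing sequences. This monotonicity is required by Assertion A6(iii) of Mirakhmedov (2016a).
- $M=N(m)$, and $N$ is regularly varying with index in $(0,2)$, as in Mirakhmedov (2022a). This follows from the uniform convergence theorem and Potter's bounds. It includes the case $\lambda_n\to\lambda_0\in(0,\infty)$.

To see that some regularity is necessary, fix $l_n=l$, take alternatives in $\Im_o$, and let $M=N(m)=2^j$ for $16^j\le m<16^{j+1}$. For $n=16^j-1$ and $m=\lfloor1.2n\rfloor$ we have $M=2N$. By (3.7) below, with $\kappa\to0.72$, the power of the LR test tends to $0$. So $n^*\ge1.2n$ along this subsequence, although $\rho\to1$.

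## 3. Proofs

For $K\ge0$ let $h_K$ be a continuous function on $[0,\infty)$ with

$$h_K''(z)=\frac1{\max(z,K)},\qquad z>0 .$$

Up to affine terms, $h_0(z)=z\log z$, while for $K>0$ we have $h_K(z)=z^2/(2K)$ on $[0,K]$.

For any kernel $h$ put $\Delta h(k)=h(k+1)-h(k)$ and

$$d=\Delta^2h,\qquad D=Ed(\xi),\qquad \sigma^2=Eg^2(\xi),\qquad Z=\frac1{\sigma\sqrt N}\sum_{i=1}^Ng(\eta_i).$$

None of these changes when an affine function is added to $h$. We write $D(\mu)$ and $\sigma(\mu)$ when $\lambda$ is replaced by $\mu$. For $h=h_0$, the statistic $Z$ is an increasing affine function of $\Lambda_N$. For $h(z)=z^2/2$, we have $Z=(\chi_N^2-N)/\sqrt{2N}$ and $\rho=1$.

By Assertion A1,

$$\sigma^2=\sum_{j\ge0}\frac{\lambda^{j+2}}{(j+2)!}\big(E\Delta^jd(\xi)\big)^2,\qquad Ed^2(\xi)=\sum_{j\ge0}\frac{\lambda^{j}}{j!}\big(E\Delta^jd(\xi)\big)^2 .$$

The same assertion evaluates $\rho$, and we obtain

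$$\rho=\frac{\lambda D}{\sqrt2\,\sigma},\qquad D^2\le\frac{2\sigma^2}{\lambda^2}\le Ed^2(\xi). \tag{3.1}$$

The first lemma concerns a single Poisson variable. Its constants do not depend on $\lambda$ or $K$.

**Lemma 3.1.** Let $h=h_K$, $B=\max(1,\lambda,K)$ and $L(k)=\sigma(k-\lambda)/\sqrt\lambda$.

(i) We have $\sigma\asymp\lambda/B$ and $\rho\asymp1$. If $B\to\infty$, then $BD\to1$ and $\rho\to1$. If $K=0$ and $\lambda\to0$, then $D\to2\log2$ and $\rho\to1$.

(ii) The variable $R=|g(\xi)|+|L(\xi)|$ satisfies $ER^2e^{cR}\le C\sigma^2$.

**Proof.** (i) Since $d(k)=\int_0^1\!\int_0^1h''(k+r+s)\,dr\,ds$ and $d(0)\le2\log2$,

$$\frac1{\max(k+2,K)}\le d(k)\le\min\Big\{\frac1{\max(k,K)},\ \frac2{k+1}\Big\}. \tag{3.2}$$

Jensen's inequality gives $D\ge1/(\lambda+2+K)\ge1/(4B)$. The bound $E(\xi+1)^{-3}\le6\lambda^{-3}$ gives $E(Bd(\xi))^3\le48$. If $B\to\infty$, then $\max(\xi,K)/B\to1$ in probability. Hence $Bd(\xi)\to1$ in probability, and therefore in $L^2$. If $K=0$ and $\lambda\to0$, then $d(\xi)\to d(0)=2\log2$ in $L^2$. All the claims now follow from (3.1).

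(ii) Call $Y$ *good* if $EY^2e^{c|Y|}\le C\sigma^2$ for some absolute $c,C$. Bounded multiples of good variables are good. So is the sum of two good variables, as it is bounded by twice the larger absolute value.

The constant $\sigma$ is good, because $\sigma\le C$. The variable $L(\xi)$ is good, because $\sigma/\sqrt\lambda\le C/\sqrt{1+\lambda}$ and, for $s=O(1/\sqrt{1+\lambda})$,

$$E(\xi-\lambda)^2e^{s(\xi-\lambda)}=\big(\lambda e^s+\lambda^2(e^s-1)^2\big)e^{\lambda(e^s-1-s)}=O(\lambda).$$

It suffices to choose the affine part of $h$ so that $h(\xi)$ is good. Indeed, the Cauchy–Schwarz inequality then gives $g=h-a_1\sigma-a_2L$ with $a_1,a_2$ bounded.

If $\lambda<1$, take $h(0)=h(1)=0$. Summing second differences gives $0\le h(k)\le\min(k^2/B,\ k\log k)$. Therefore

$$Eh^2(\xi)e^{h(\xi)/4}\le\frac{\lambda^2}{B^2}\sum_{k\ge2}\frac{k^{4+k/4}}{k!}\le C\sigma^2 .$$

If $\lambda\ge1$, take $h(\lambda)=h'(\lambda)=0$. Then $0\le h(z)\le I(z):=z\log(z/\lambda)-z+\lambda$. Also

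$$h(z)=(z-\lambda)^2\int_0^1\frac{(1-s)\,ds}{\max((1-s)\lambda+sz,\,K)}\le\frac{(z-\lambda)^2}B .$$

Chernoff's bound for the two Poisson tails gives $P\{I(\xi)>t\}\le2e^{-t}$, so $Ee^{I(\xi)/2}\le3$. Hence

$$Eh^2(\xi)e^{h(\xi)/4}\le B^{-2}\big(3E(\xi-\lambda)^8\big)^{1/2}\le C\sigma^2. \qquad\square$$

The next two lemmas hold for any sequences $n,N\to\infty$. In their proofs $\xi_1,\dots,\xi_N$ are independent Poisson variables with means $np_i$, where $p_i$ are the cell probabilities, and $T=\sum\xi_i$. Given $T=n$, these variables have the law of $\eta_1,\dots,\eta_N$. By Stirling's formula, $P\{T=n\}\asymp n^{-1/2}$.

**Lemma 3.2.** Let $h=h_K$, where $K\ge0$ may depend on $n$. If $y\to\infty$ and $y\ll\sigma\sqrt N$, then

$$-\log P_0\{Z>y\}\sim y^2/2 .$$

**Proof.** Put $F(t,s)=Ee^{tg(\xi)+sL(\xi)}$ and $\psi=\log F$. The variables $g(\xi)$ and $L(\xi)$ are centred and orthogonal, and each has variance $\sigma^2\le C$. Let $r=\max(|t|,|s|)$ be small. By Lemma 3.1(ii), each entry of $\nabla^2F-\sigma^2\,\mathrm{Id}$ is at most $ER^2(e^{rR}-1)\le Cr\sigma^2$ in absolute value. Thus $\nabla F=O(r\sigma^2)$ and $F=1+O(r^2\sigma^2)$, and so

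$$\psi(0,0)=0,\qquad\nabla\psi(0,0)=0,\qquad\nabla^2\psi(t,s)=\sigma^2\big(\mathrm{Id}+O(r)\big). \tag{3.3}$$

Fix a real $a\neq0$ and put $t=ay/(\sigma\sqrt N)$, so that $t\to0$. For $|s|\le|t|$ we have $\partial_s\psi(t,s)=\sigma^2(s+O(t^2))$. We can therefore choose $s=O(t^2)$ with $\partial_s\psi(t,s)=0$. For this $s$, (3.3) gives $N\psi(t,s)\sim a^2y^2/2$.

Under a new measure $Q$, let the $\xi_i$ be independent with

$$Q\{\xi_i=k\}=e^{tg(k)+sL(k)-\psi(t,s)}\,\frac{e^{-\lambda}\lambda^k}{k!}.$$

Since $\sum L(\xi_i)=0$ on $\{T=n\}$,

$$E_0e^{ayZ}=e^{N\psi(t,s)}\,\frac{Q\{T=n\}}{P\{T=n\}}. \tag{3.4}$$

By Assertion A2, it remains to show that $Q\{T=n\}\asymp n^{-1/2}$. This follows from two properties of $T$ under $Q$.

First, $T$ is asymptotically normal. For fixed $\tau$, (3.3) and the choice of $s$ give

$$\log E_Qe^{\tau(T-n)/\sqrt n}=N\Big[\psi\Big(t,s+\frac{\tau}{\sigma\sqrt N}\Big)-\psi(t,s)\Big]\to\frac{\tau^2}2 .$$

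Put $b_j=Q\{T=j\}$. By Assertion A3 there are integers $j_-\in[n-2\sqrt n,\,n-\sqrt n]$ and $j_+\in[n+\sqrt n,\,n+2\sqrt n]$ with $b_{j_\pm}\ge c/\sqrt n$.

Second, the sequence $(b_j)$ is log-concave. By (3.2), for $|t|\le1/4$ the second difference of $\log Q\{\xi_i=k\}$ is

$$t\,d(k)-\log\frac{k+2}{k+1}\le\frac{2|t|}{k+1}-\frac1{k+2}\le0,$$

and convolution preserves log-concavity (Assertion A4).

Consequently $b_n\ge\min(b_{j_-},b_{j_+})\ge c/\sqrt n$. Moreover $b_jb_{n+j_+-j}\ge b_nb_{j_+}$ for $n\le j\le j_+$. By the Cauchy–Schwarz inequality,

$$1\ge\sum_{j=n}^{j_+}\sqrt{b_jb_{n+j_+-j}}\ge\sqrt{n\,b_nb_{j_+}} .$$

Hence $b_n\le C/\sqrt n$. $\square$

**Lemma 3.3.** Suppose that $\max_i|Np_i-1|\to0$, that $N^{-1}\sum(Np_i-1)^2\sim\delta^2$, and that $x=n\delta^2/\sqrt{2N}\to\infty$. Let $h$ be $h_0$, or $h_K$ with $K\to\infty$, or $z^2/2$. Then $Z/(\rho x)\to1$ in $P_1$-probability.

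**Proof.** In each case $\rho\asymp1$, and $\mu\sim\lambda$ implies $D(\mu)\sim D(\lambda)$ and $\sigma(\mu)\asymp\sigma(\lambda)$. For $z^2/2$ this is immediate. For the other kernels it follows from Lemma 3.1(i), together with the continuity of $D$ when $K=0$.

Put $\mu_i=np_i$. Keeping $g$ fixed, let $\varphi(\mu)$ be its mean under $Poi(\mu)$. Then $\varphi'(\mu)$ is the mean of $\Delta g$, and $\varphi''(\mu)=D(\mu)$. Also $\varphi(\lambda)=\varphi'(\lambda)=0$. Taylor's formula and (3.1) give

$$\sum_i\varphi(\mu_i)\sim\tfrac12DN\lambda^2\delta^2=\rho x\,\sigma\sqrt N .$$

By Assertion A1, (3.1) and the identity $\lambda\delta^2=x\sqrt{2/N}$,

$$\sum_i\operatorname{Var}g(\xi_i)=\sum_i\big(\mu_i\varphi'(\mu_i)^2+\sigma^2(\mu_i)\big)\le CN\sigma^2(\lambda\delta^2+1)=o(N\sigma^2x^2).$$

Split the cells into two sets whose sizes differ by at most one. The sum of the $\xi_i$ over either set is Poisson with mean at least $n/3$, so its atoms are at most $C/\sqrt n\le CP\{T=n\}$. Hence the law of the $\eta_i$ in the other set has density at most $C$ with respect to the law of the corresponding $\xi_i$. Applying this to both sets, we get

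$$E_1\Big(\sum_i\big(g(\eta_i)-\varphi(\mu_i)\big)\Big)^2\le C\sum_i\operatorname{Var}g(\xi_i).$$

Chebyshev's inequality completes the proof. $\square$

By (1.1), (1.2) and (C1), Lemma 3.3 applies to our alternatives. In particular,

$$(\chi_N^2-N)/(n\delta^2)\to1\quad\text{in }P_1\text{-probability.} \tag{3.5}$$

**Lemma 3.4.** Let $u\to0$. Admissible levels exist. All admissible levels satisfy

(i) $-\log\alpha_n\sim x^2/2$ if $w\to0$;

(ii) $-\log\alpha_n=o(x^2)$ if $w/\log(1/u)\to\infty$.

**Proof.** (i) Take $K=\lceil\delta^{-2}\max(\delta,\sqrt u,w)\rceil$. Since $\lambda=u/\delta^2$ and $x^2=w^2/(2\delta^2)$,

$$K\ge1/\delta,\qquad\lambda\ll K,\qquad x^2\ll K,\qquad K\delta^2\to0 .$$

For large $n$ we also have $N\lambda^2=w^2\delta^{-6}\le K^6$ and $p_i\le2/N$. So under both $P_0$ and $P_1$,

$$P\{\max_i\eta_i\ge K\}\le\frac{N(2\lambda)^K}{K!}\le4K^6\Big(\frac{2e\lambda}{K-2}\Big)^{K-2}\le e^{-K}. \tag{3.6}$$

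Outside this event, the statistic $Z$ built from $h_K$ coincides with a fixed increasing affine function $\tilde Z$ of $\chi_N^2$. By Lemmas 3.1(i) and 3.3, $\tilde Z/x\to1$ in $P_1$-probability. Admissibility therefore forces the critical value $t_n$ of $\tilde Z$ to satisfy $t_n\sim x$. By the definition of a critical value,

$$P_0\{\tilde Z>t_n\}\le\alpha_n<P_0\{\tilde Z>t_n-1\}.$$

Lemma 3.2 applies at $t_n$ and at $t_n-1$, because $x/(\sigma\sqrt N)\asymp K\delta^2\to0$. The error (3.6) is negligible, because $x^2\ll K$. This proves (i).

(ii) Take $k=\lceil2\delta\sqrt{n\lambda}\,\rceil$. Then

$$k/\lambda\sim2w/u\to\infty,\qquad k/n\to0,\qquad k^2/\lambda\sim4n\delta^2,\qquad kw\sim4x^2 .$$

Under $H_0$, condition on $\eta_1=k$. Let $X$ be Pearson's statistic for the other $n-k$ observations in the other $N-1$ cells. A sum of squared deviations is smallest about the mean, so

$$\chi_N^2\ge(k-\lambda)^2/\lambda+(1-k/n)X .$$

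By Assertion A5 and Chebyshev's inequality, $X\ge N-2-2\sqrt N$ with conditional probability at least $1/2$. Both $\sqrt N$ and $Nk/n=k/\lambda$ are $o(n\delta^2)$, so on this event $\chi_N^2\ge N+(4-o(1))n\delta^2$.

By (3.5), the critical value of $\chi_N^2$ is $N+(1+o(1))n\delta^2$. Hence

$$\alpha_n\ge\tfrac12P_0\{\eta_1=k\}=\tfrac12\binom nkN^{-k}(1-1/N)^{n-k}\ge\tfrac12(\lambda/k)^ke^{-2\lambda}.$$

Thus $-\log\alpha_n=O(k\log(w/u))=o(kw)=o(x^2)$.

*Existence.* We only have to exclude a large atom of $\chi_N^2$ under $P_1$. Arrange the cells in pairs, leaving one over if $N$ is odd, and condition on the totals of the pairs. The pairs then contribute independently to $\chi_N^2$. Since $n^2/N\to\infty$, the birthday bound shows that some pair has total $s\ge2$ with probability tending to one.

The contribution of this pair is a strictly increasing function of $|2Y-s|$, where $Y$ is binomial with parameters $s$ and $\frac12+o(1)$. For $s=2$ its atoms are at most $\frac12+o(1)$. For $s\ge3$ they are at most $2\cdot\frac38+o(1)$, because the largest binomial probability does not increase with $s$. So eventually all atoms of $\chi_N^2$ under $P_1$ are below $0.8$.

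Let $t$ be the least value of $\chi_N^2$ with $P_1\{\chi_N^2>t\}\le0.9$. At the level $\alpha_n=P_0\{\chi_N^2>t\}$ the power lies in $[0.1,0.9]$. By (3.5), $t-N\sim n\delta^2\gg\sqrt N$, so $\alpha_n\to0$ by Chebyshev's inequality. $\square$

**Proof of Theorem 2.2.** Take any sequence $m=m_n$ with $v=m/n$ bounded away from zero. Let $Z'$ and $\sigma'$ be $Z$ and $\sigma$ for the kernel $h_0$, with $m$ observations and $M$ cells. Put

$$\kappa=\rho^2(\Lambda_M,m/M)\,v^2N/M .$$

By (C2), $M\ge cN$, and $v^2N/M$ lies between $v^2$ and $v^{2-q}$ up to a factor $1+o(1)$. In particular $\kappa\ge c$. By (C1) and Lemma 3.3, $Z'/(x\sqrt\kappa)\to1$ in $P_1$-probability.

Since $u\to0$ and $\delta\to0$, Lemma 3.1(i) gives

$$\sigma'\sqrt M\asymp\min\big(\sqrt M,\ m/\sqrt M\big)\ge c\min\big(\sqrt N,\ n/\sqrt N\big)\gg x .$$

So by Lemma 3.2, $-\log P_0\{Z'>ax\}\sim a^2x^2/2$ for every fixed $a>0$. We now compare this with Lemma 3.4.

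In case (ii), for every $a>0$ the critical value of $Z'$ at level $\alpha_n$ is eventually at most $ax$. The power of the LR test therefore tends to $1$. For each $\varepsilon>0$ this holds along every sequence $m\ge\varepsilon n$, and hence uniformly in $m\ge\varepsilon n$. Thus $n^*/n\to0$.

In case (i), the critical value of $Z'$ is $(1+o(1))x$. Therefore

$$\text{the LR power tends to }\begin{cases}1&\text{if }\liminf\kappa>1,\\0&\text{if }\limsup\kappa<1.\end{cases} \tag{3.7}$$

So far (C2) has been used only through the bounds $M\ge cN$ and $\kappa\ge c$.

Write $\rho_n=\rho(\Lambda_N,\lambda_n)$. Pass to a subsequence on which $v\to v_0\in(0,\infty]$, $\lambda_n\to\lambda_0\in[0,\infty]$ and $\rho_n\to\rho_0>0$. By (C2) and Lemma 3.1(i), there are three possibilities.

- If $v_0=\infty$, then $\kappa\to\infty$.
- If $v_0<\infty$ and $0<\lambda_0<\infty$, then $m/M\to\lambda_0$. By continuity of $\rho$, $\kappa\to\rho_0^2v_0$.
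- If $v_0<\infty$ and $\lambda_0\in\{0,\infty\}$, then $m/M\to\lambda_0$ and both correlations tend to $1$. The limit points of $\kappa$ lie between $v_0^2$ and $v_0^{2-q}$.

In each case the power tends to $1$ if $\rho_0^2v_0>1$, and to $0$ if $\rho_0^2v_0<1$. So for $0<\varepsilon<1$ it tends to $1$ uniformly in $m\ge(1+\varepsilon)n\rho_n^{-2}$, and to $0$ at $m=\lfloor(1-\varepsilon)n\rho_n^{-2}\rfloor$. Hence $n^*\sim n\rho_n^{-2}$. $\square$

**Proof of Theorem 2.1.** a) We have $w^2=n\lambda\delta^6\to0$ and $u^3=n\lambda^2\delta^6/N\to0$. Apply Theorem 2.2(i).

b) The left side of (2.1) says that $u=n^{1-6\gamma}N^{4\gamma-1}\to0$. The exponent on the right side is below $1/2$ for $\gamma>1/8$, so $N\ll\sqrt n$. Hence $w^2=u^3N^2/n\to0$. Also $\lambda\to\infty$, so $\rho\to1$ by Lemma 3.1(i). Apply Theorem 2.2(i).

c) Here $u\to0$ and $uw^2=n\lambda^2\delta^8\ge1$. Thus $w\ge u^{-1/2}\gg\log(1/u)$. Apply Theorem 2.2(ii). $\square$

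## Appendix

**Assertion A1** (Poisson–Charlier polynomials; see Szegő, 1975). The monic orthogonal polynomials $\pi_j$ of $Poi(\lambda)$ form a basis of $L^2(Poi(\lambda))$, and $\pi_2(k)=k^2-(2\lambda+1)k+\lambda^2$. They satisfy $E\pi_j^2(\xi)=j!\lambda^j$. For $f$ of polynomial growth, $Ef(\xi)\pi_j(\xi)=\lambda^jE\Delta^jf(\xi)$. Consequently

$$Ef^2(\xi)=\sum_{j\ge0}\frac{\lambda^j}{j!}\big(E\Delta^jf(\xi)\big)^2 .$$

**Assertion A2** (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6). If $y_n\to\infty$ and $y_n^{-2}\log Ee^{ay_nZ_n}\to a^2/2$ for every real $a$, then $y_n^{-2}\log P\{Z_n>y_n\}\to-1/2$.

**Assertion A3** (Curtiss, 1942). If $Ee^{\tau Y_n}\to e^{\tau^2/2}$ for every real $\tau$, then $Y_n$ converges in law to a standard normal variable.

**Assertion A4** (see Keilson and Gerber, 1971). The convolution of two positive log-concave probability sequences on $\{0,1,2,\dots\}$ is log-concave.

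**Assertion A5.** $E_0\chi_N^2=N-1$ and $\operatorname{Var}_0\chi_N^2=2(N-1)(1-1/n)$.

Indeed, $\chi_N^2=N-n+2W/\lambda$, where $W$ counts the pairs of observations that share a cell. Under $H_0$, $W$ is a sum of $\binom n2$ pairwise independent indicators of mean $1/N$.

**Definition A1** (Inglot, 1999; Mirakhmedov, 2016a). The level $\alpha$ test based on a statistic $S$ rejects when $S>t$. Its critical value $t$ is the least number with $P_0\{S>t\}\le\alpha$.

Let $\alpha_n$ be admissible, and let $\beta_n$ be the power of the chi-squared test against $f_n$. Then $n^*$ is the least integer such that, for all $m\ge n^*$, the level $\alpha_n$ LR test with $m$ observations has power at least $\beta_n$ against $f_n$. If admissible levels exist and the asymptotic value of $n^*/n$ does not depend on their choice, this value is $AIE(\chi_N^2,\Lambda_N)$.

The usual further requirement $\log\alpha_n=o(n)$ holds automatically in our setting, by Lemma 3.4 and $x^2/n=u\delta^2/2$.
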